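# On learning arithmetic circuits with membership queries versus pseudorandom polynomial generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that small arithmetic circuits can compute pseudorandom polynomials of low degree if and only if small arithmetic circuits of low degree are hard to learn with membership queries. The equivalence holds at the subexponential scale, over prime fields moderately larger than the degree, and against arbitrary distinguishing algorithms. It has a worst-case and an average-case form. In particular, every natural property against arithmetic circuits, algebraic or not, yields an exact learning algorithm with non-adaptive queries.

## 1 Introduction

For Boolean circuits, hardness of learning and pseudorandomness are essentially the same thing. Pseudorandom functions cannot be learned [9], and learning problems that are hard on average give pseudorandom generators [3]. Köbler and Lindner [15] extended this correspondence to the worst case. They showed that circuits are hard to learn with membership queries exactly when some function generator has the property that no test distinguishes *all* of its outputs from a random function. Such a test is essentially a natural property in the sense of Razborov and Rudich [21]. The implication from natural properties to learning has since become a central tool [4, 20, 8].

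For arithmetic circuits the corresponding theory has been missing. Aaronson and Drucker [1] asked for *pseudorandom polynomials*: polynomials of low degree that have small arithmetic circuits and yet look like uniformly random polynomials of that degree. These would explain why natural arguments have not produced strong arithmetic lower bounds. Forbes, Shpilka and Volk [6] and Grochow, Kumar, Saks and Saraf [11] formalized this barrier for tests that are polynomial equations. The lack of pseudorandom polynomials is still named as its missing ingredient [18].

The Boolean constructions do not carry over. Applied to a hard polynomial, the Nisan-Wigderson generator [19, 13] produces a long table whose entries are individually easy to compute. The polynomial having these entries as coefficients, however, is an exponential sum. For this reason the barrier obtained from that generator in [16] concerns $\mathsf{VNP}$ and not small circuits. On the learning side, Garg, Kayal and Saha [7] derive algorithms from arithmetic lower bounds, but they need a lower bound of a special linear-algebraic shape and a non-degenerate target.

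Our main result is a construction that turns any hard-to-learn polynomial $P$ into a pseudorandom polynomial. The output is a short linear combination of affine projections of $P$, so it has a small circuit whenever $P$ does. Any algorithm that distinguishes the output from a random polynomial can be used to learn $P$ exactly. It follows that pseudorandom polynomials exist if and only if some family of arithmetic circuits is mildly hard to learn on average. Likewise, *weak* pseudorandom polynomials, in the sense of [15], exist if and only if arithmetic circuits are hard to learn in the worst case. We know of no earlier construction of pseudorandom polynomials from a generic hardness assumption, and the assumption used here is necessary.

The closest earlier construction is the hitting set generator of Guo, Kumar, Saptharishi and Solomon [12], which also outputs Taylor coefficients of a hard polynomial. Their reconstruction reads the test as a differential equation and solves it by Newton iteration. It therefore needs the test to be a low-degree arithmetic circuit, and its cost is exponential in the number of variables of $P$. An arbitrary test cannot be differentiated, so we differentiate the target instead. The generator contains derivatives of $P$ of every order, and one test then supplies a predictor for each order. Starting from the low-order derivatives along a random subspace of small dimension, we raise the order step by step and remove errors by Reed-Muller decoding. The alternation of prediction and decoding comes from the extractors of Ta-Shma, Zuckerman and Safra [23] and Shaltiel and Umans [22], where each step moves to a new line or curve. The predictors are obtained by combining Levin's proof of the XOR lemma [17] with the random inner product of Goldreich and Levin [10].

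As applications we obtain an arithmetic counterpart of the theorem of Carmosino, Impagliazzo, Kabanets and Kolokolova [4], and we show that worst-case hardness of learning rules out constant-free algebraic natural proofs. We also find that adaptive queries do not help, and that barely non-trivial prediction implies exact learning. The results have three limitations. The characteristic must exceed the degree, the hypotheses are Boolean circuits, and we do not derive the hardness of learning from one-way functions.

## 2 Preliminaries

Throughout, $\mathbb F$ is a finite field with $q$ elements and characteristic $p$, and logarithms are binary. Arithmetic circuits have gates $+$ and $\times$, may use arbitrary constants, and are measured by their number of wires. An *affine projection* of a polynomial $P$ is a polynomial $P(z+Au)$ in new variables $u$, where $z$ is a vector and $A$ is a matrix. We write $[\sigma^i]g$ for the coefficient of $\sigma^i$ in $g$.

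Let $V_{k,r}$ be the space of *forms* (homogeneous polynomials) of degree $r$ in $u_1,\dots,u_k$. Its dimension is $N=\binom{k+r-1}{r}$. Algorithms receive forms as coefficient vectors, and $U$ denotes a uniformly random form. Working with forms loses nothing, since setting $u_1=1$ identifies $V_{k,r}$ with all polynomials of degree at most $r$ in $k-1$ variables.

Let $S_{l,e}$ be the set of vectors of $l$ non-negative integers with sum at most $e$. For $e<p$, evaluation on $S_{l,e}$ is a linear bijection from the $l$-variate polynomials of degree at most $e$ to $\mathbb F^{S_{l,e}}$. Indeed, its matrix is unitriangular in the basis $\prod_i\binom{x_i}{a_i}$, $a\in S_{l,e}$.

In particular, for $r<p$ the evaluations at the $N$ points $(1,a)$, $a\in S_{k-1,r}$, are linearly independent on $V_{k,r}$. Let $\xi_1,\dots,\xi_N$ be the linear forms having these points as coefficient vectors. The coefficient of $u^\alpha$ in $\xi_\nu^r$ is a non-zero multinomial coefficient times the value of $u^\alpha$ at the $\nu$-th point. Hence $\xi_1^r,\dots,\xi_N^r$ is a basis of $V_{k,r}$. Each $\xi_\nu$ takes the value $1$ at $e_1=(1,0,\dots,0)$.

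We need two standard facts about error correction.

**Theorem 1.** *[14] Let $d<q$. Suppose a function $\mathbb F^l\to\mathbb F$ differs from a polynomial of degree at most $d$ on less than a $\frac12(1-\frac dq)$ fraction of the points. Then this polynomial can be computed from the table of the function in time polynomial in $q^l$.*

**Lemma 1.** *(cf. [2]) Let $P$ be an $n$-variate polynomial of degree at most $d\le q-2$. Suppose we are given a list of Boolean circuits, one of which differs from $P$ on at most a $\frac1{8(d+1)}$ fraction of $\mathbb F^n$. Then, in time polynomial in $n$, $q$ and the size of the list, and with non-adaptive queries to $P$, we can construct a circuit that with probability at least $9/10$ computes $P$ everywhere.*

*Proof.* Estimate the error of every circuit to within $\frac1{16(d+1)}$ on random points, and choose the best one. With probability at least $19/20$ it has error at most $\frac1{4(d+1)}$.

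Fix distinct non-zero $\omega_0,\dots,\omega_d\in\mathbb F$. For all $x$ and $v$, the value $P(x)$ is a fixed linear combination of the values $P(x+\omega_iv)$. For random $v$ each of these points is uniform, so the chosen circuit is correct on all of them with probability at least $3/4$. Take the majority over $O(n\log q)$ random vectors $v$. By the Chernoff bound and a union bound, it is correct for all $x$ simultaneously with probability at least $19/20$. □

### 2.1 Learnability and predictability

Fix a sequence of prime fields $\mathbb F_s$ with $4s\le|\mathbb F_s|\le s^{O(1)}$, computable in time polynomial in $s$. A *family* is given by a polynomial $l$ and a polynomial-time algorithm that maps $1^s$ and a *name* $\kappa\in\mathbb F_s^{l(s)}$ to an arithmetic circuit over $\mathbb F_s$. This circuit must compute a polynomial $P_\kappa$ in $s$ variables of degree at most $s$.

For each constant $b$, one family contains all such polynomials of circuit size $s^b$: read the name as a circuit and truncate it at degree $s$. We therefore say that *arithmetic circuits* are learnable, or predictable, if every family is.

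A *membership query* asks for the value of the target at a point of $\mathbb F_s^s$. Queries are *non-adaptive* if the points depend only on the input and the coins of the algorithm. The requirements in the next two definitions refer to all sufficiently large $s$.

**Definition 1.** *A family is* learnable in time $t$ *if a probabilistic algorithm, given $1^s$ and membership queries to any $P_\kappa$, runs in time $t(s)$ and with probability at least $2/3$ outputs a Boolean circuit computing $P_\kappa$ on all of $\mathbb F_s^s$. It is learnable* on average *if this holds for at least a $1-1/s$ fraction of the names.*

**Definition 2.** *A* predictor *makes membership queries, possibly adaptively. It then receives a uniformly random point and guesses the value of the target there, without further queries. A family is* weakly predictable in time $t$ *if some predictor running in time $t(s)$ is correct with probability at least $1/|\mathbb F_s|+1/t(s)$ for every name. It is weakly predictable* on average *if this bound holds with the probability also taken over a uniformly random name.*

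A task can be done in *subexponential time* if for every $\epsilon>0$ it can be done in time $2^{s^\epsilon}$. Learnability in subexponential time clearly implies weak predictability in subexponential time, both in the worst case and on average.

## 3 Pseudorandom polynomial generators

As in the theory of natural proofs, a test may read the whole coefficient vector. For $V_{k,k}$ this vector has length $N$ with $2^{k-1}\le N\le 4^k$.

A *polynomial generator* is a family whose members $g_\kappa$ lie in $V_{k,k}$, where $k=\lceil s^\epsilon\rceil$ for a fixed rational $0<\epsilon\le1$. Its members thus have circuits of size polynomial in $k$. A *test* is a probabilistic algorithm $T$ that receives $1^s$ and a form in $V_{k,k}$ and runs in time $2^{O(k)}$. Its *advantage* on the name $\kappa$ is
$$\mathrm{adv}_T(\kappa)=\Pr(T(g_\kappa)=1)-\Pr(T(U)=1).$$
The second notion below transfers the definition of [15] to polynomials.

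**Definition 3.** *A polynomial generator is* pseudorandom *if for every test $T$ and every constant $c$ we have $|\mathrm E_\kappa\,\mathrm{adv}_T(\kappa)|<2^{-ck}$ for infinitely many $s$. It is* weakly pseudorandom *if the same holds with $\min_\kappa\mathrm{adv}_T(\kappa)$ in place of $|\mathrm E_\kappa\,\mathrm{adv}_T(\kappa)|$.*

We now give the construction. For the rest of this section, $\mathbb F$ is any finite field, $P$ is an $n$-variate polynomial over $\mathbb F$ of degree at most $d$, and
$$n,k,d\ge2,\qquad 1\le r\le d<p,\qquad q\ge4d.\tag{1}$$

**Definition 4.** *For $0\le j\le d-r$, $z,y\in\mathbb F^n$ and $A\in\mathbb F^{n\times k}$, let*
$$J_j(z,A,y)=[\sigma^r\tau^j]\;P(z+\sigma Au+\tau y)\ \in V_{k,r}.$$
*The* derivative generator *based on $P$, with parameter $m$, outputs*
$$G^P=\sum_{j=0}^{d-r}\sum_{i=1}^m\lambda_{ij}\,J_j(z_{ij},A_{ij},y_{ij}),$$
*where all $\lambda_{ij}\in\mathbb F$, $z_{ij}$, $A_{ij}$ and $y_{ij}$ are independent and uniform.*

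By interpolation in $\sigma$ and $\tau$, each $J_j$ is a linear combination of $(d+1)^2$ affine projections of $P$. So $G^P$ is a linear combination of at most $md(d+1)^2$ of them. Moreover, the coefficient vector of $J_j(z,A,y)$ can be computed from $(d+1)^2N$ non-adaptive queries to $P$.

The analysis starts with an XOR lemma over $\mathbb F$, proved by the method of [17]. It turns a tiny correlation with a random linear combination of many labels into an almost perfect predictor for one label.

**Lemma 2.** *Let $(X,Y)$ be a random pair with $Y\in\mathbb F$, and let $(X_i,Y_i)$, $1\le i\le m$, be copies of it. Let $\lambda_1,\dots,\lambda_m$ be uniform in $\mathbb F$, and let $R$ be a further random variable. Assume that the copies, the $\lambda_i$ and $R$ are independent. Let $\chi$ be a non-trivial additive character of $\mathbb F$, and let $\varphi$ be a complex function with $|\varphi|\le1$ such that*
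$$Z=\varphi(R,X_1,\lambda_1,\dots,X_m,\lambda_m)\cdot\chi\Big(\sum_i\lambda_iY_i\Big)$$
*satisfies $|\mathrm E Z|\ge c>0$. Let $0<\eta<1$ and $m>\eta^{-1}\log(1/c)$.*

*Then from samples of $(X,Y)$ and $R$ we can construct, with probability at least $1-\eta$, a circuit $h$ such that $\Pr(h(X)\ne Y)\le20\eta$. The number of samples is polynomial in $m$, $1/c$ and $1/\eta$. The time is polynomial in these, in $q$, and in the cost of evaluating $\varphi$.*

*Proof.* Write $W_i=(X_i,\lambda_i,Y_i)$, and let $W=(X,\lambda,Y)$ be a fresh copy. For a sequence $w$ of $i$ triples, let $C(w)$ be the expectation of $Z$ when $w$ is substituted for $W_1,\dots,W_i$. Put $c_i=c(1+\eta)^i$. Since $(1+\eta)^{1/\eta}\ge2$, we have $c_m>1$.

Starting from the empty sequence, we maintain a sequence $w$ of length $i$ with $|C(w)|\ge c_i$. Let $L$ be a sufficiently large polynomial in $m$, $1/c$ and $1/\eta$. In each round, draw $L$ values of $W$ and estimate each $C(w,W)$ to within $\eta c$ by sampling. If some estimate has modulus at least $(1+2\eta)c_i$, append that value to $w$. Otherwise stop.

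With probability at least $1-\eta/2$, the following two statements hold in each of the first $m$ rounds. All estimates are accurate. Also, if the event $|C(w,W)|>(1+3\eta)c_i$ has probability above $\eta c$, then it occurs for one of the drawn values.

Assume this is the case. Then the invariant is preserved. Since $|C|\le1<c_m$, the process stops at some length $i<m$. At that point, with $\beta=(1+3\eta)c_i$,
$$\Pr(|C(w,W)|>\beta)\le\eta c.\tag{2}$$

Now $C(w,W)=g(X,\lambda)\chi(\lambda Y)$, where $g(X,\lambda)=C(w,(X,\lambda,0))$ does not involve $Y$. Let $g'$ be the empirical version of $g$, computed from $L$ fresh samples of $(R,W_{i+2},\dots,W_m)$ that are wired into the circuit. At every argument, the expected value of $|g'-g|$ is at most $L^{-1/2}$. So by Markov's inequality, with probability at least $1-\eta/2$ the samples satisfy $\mathrm E_{X,\lambda}|g'-g|\le\eta c$.

Let $\pi$ be the nearest-point projection onto the disc of radius $\beta$ about $0$, and put $\psi=\pi(g')/\beta$. The map $\pi$ does not increase distances, and $|g|\le1$. Hence (2) gives
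$$\mathrm E|\pi(g')-g|\le\mathrm E|g'-g|+\mathrm E|\pi(g)-g|\le2\eta c.$$
Since $\mathrm E\,g(X,\lambda)\chi(\lambda Y)=C(w)$, it follows that
$$|\mathrm E\,\psi(X,\lambda)\chi(\lambda Y)|\ge\frac{c_i-2\eta c}{\beta}\ge\frac{1-2\eta}{1+3\eta}\ge1-5\eta.$$

For $\omega\in\mathbb F$ put $\Psi_X(\omega)=|\mathrm E_\lambda\,\psi(X,\lambda)\chi(\lambda\omega)|$. Then $\Psi_X\le1$ and $\mathrm E\,\Psi_X(Y)\ge1-5\eta$. So $\Psi_X(Y)>3/4$ with probability at least $1-20\eta$. By Parseval's identity, $\sum_\omega\Psi_X(\omega)^2\le1$, and in this event every $\omega\ne Y$ has $\Psi_X(\omega)<2/3$. The circuit $h$ computes all $q$ values $\Psi_X(\omega)$ to within $1/24$ and outputs an $\omega$ for which the result is largest. □

Next we extract from one test a predictor for every order $j$. Put
$$\eta=\frac1{20000\,d^2}.$$
Given $\xi\in\{\xi_1,\dots,\xi_N\}$, every form $J\in V_{k,r}$ splits uniquely as
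$$J=X+Y\xi^r,\qquad Y=J(e_1)\in\mathbb F,\qquad X(e_1)=0.\tag{3}$$

**Lemma 3.** *Let $T$ be a probabilistic Boolean circuit such that*
$$|\Pr(T(G^P)=1)-\Pr(T(U)=1)|\ge\delta,\qquad m>\eta^{-1}\log(2Nq/\delta).\tag{4}$$
*For every $0\le j\le d-r$ we can find, with probability at least $1-2\eta$, a form $\xi\in\{\xi_1,\dots,\xi_N\}$ and a circuit $h_j$ with the following property. If $(z,A,y)$ is uniform and $J_j(z,A,y)$ is split as in (3), then $\Pr(h_j(X)\neq Y)\le20\eta$. The algorithm makes non-adaptive queries to $P$ and runs in time polynomial in $|T|$, $n$, $m$, $N$, $q$ and $1/\delta$.*

*Proof.* Let $\omega_1,\dots,\omega_N$ be independent and uniform in $\mathbb F$, and consider the hybrids
$$H_\nu=G^P+\sum_{\mu\le\nu}\omega_\mu\xi_\mu^r.$$
We have $H_0=G^P$, and $H_N$ is uniform because the powers $\xi_\mu^r$ form a basis. So for some $\nu$, the acceptance probabilities of $T$ on $H_{\nu-1}$ and $H_\nu$ differ by at least $\delta/N$.

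Put $\xi=\xi_\nu$, and split the $m$ forms $J_j(z_{ij},A_{ij},y_{ij})$ as $X_i+Y_i\xi^r$. With $\lambda_i=\lambda_{ij}$ we get
$$H_{\nu-1}=B+\sum_i\lambda_iX_i+\Big(\sum_i\lambda_iY_i\Big)\xi^r.$$
Here $B$ collects all remaining terms and is independent of the triples $(X_i,\lambda_i,Y_i)$. Let $R$ consist of $B$ and the coins $\rho$ of $T$. For each additive character $\chi$, define
$$\varphi_\chi=\mathrm E_{\omega\in\mathbb F}\;T_\rho\Big(B+\sum_i\lambda_iX_i+\omega\xi^r\Big)\overline{\chi(\omega)}.$$
This function does not involve the $Y_i$, and $|\varphi_\chi|\le 1$. Fourier inversion gives
$$T_\rho(H_{\nu-1})=\sum_\chi\varphi_\chi\cdot\chi\Big(\sum_i\lambda_iY_i\Big).$$
The term of the trivial character has expectation $\Pr(T(H_\nu)=1)$. Hence the term of some non-trivial character has an expectation of modulus at least $\delta/(Nq)$.

Estimate these expectations, for all $\nu$ and all non-trivial $\chi$, to within $\delta/(4Nq)$. Choose the pair whose estimate has the largest modulus. With probability at least $1-\eta$, the true modulus for this pair is at least $c=\delta/(2Nq)$. Now apply Lemma 2 with fresh samples.

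Every sample is computed from forms $J_{j'}(z,A,y)$ at independent uniform arguments. Enough of these forms can be obtained in advance, so the queries are non-adaptive. □

The circuit $h_j$ predicts a derivative of order $r+j$ from other derivatives, which also have total order $r+j$. The next proof arranges for all of those other derivatives to involve a direction inside a fixed subspace. On that subspace we keep explicit polynomials, which we can differentiate ourselves.

**Theorem 2.** *There is a probabilistic algorithm with the following property. Its input consists of parameters satisfying (1), the numbers $m$ and $\delta$, and a probabilistic Boolean circuit $T$. It makes non-adaptive membership queries to $P$. If (4) holds, then with probability at least $2/3$ it outputs a Boolean circuit computing $P$ on all of $\mathbb F^n$. Its running time is polynomial in $|T|$, $m$, $1/\delta$, $q^k$ and $n^r$.*

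*Proof.* Note that $N\le q^k$. First apply Lemma 3 for every $j$. There are at most $d$ values of $j$, so all applications succeed except with probability $2d\eta$. Assume that they do.

*The stored data.* Choose $z_0,v_0\in\mathbb F^n$ and $E\in\mathbb F^{n\times(k-1)}$ uniformly. Consider $P(z_0+Ea+w)$ as a polynomial in $k-1$ variables $a$ and $n$ variables $w$. Its part of degree less than $r$ in $w$ is
$$D(a,w)=\sum_{i<r}[\sigma^i]\,P(z_0+Ea+\sigma w).$$
We interpolate $D$ from its values on $S_{k-1,d}\times S_{n,r-1}$. This takes at most $(d+1)q^k(n+1)^r$ non-adaptive queries.

*The hypothesis.* On input $x\in\mathbb F^n$, let $M$ be the $n\times2$ matrix with columns $x-z_0$ and $v_0$. For a pair $b$ of new variables, put
$$f(a,b)=P(z_0+Ea+Mb)=\sum_{i=0}^df_i(a,b),$$
where $f_i$ is homogeneous of degree $i$ in $b$. Since $P(x)=f(0,(1,0))$, it suffices to compute all the $f_i$ as explicit polynomials. The sum $f_0+\dots+f_{r-1}$ equals $D(a,Mb)$ and is therefore known. For $j=0,\dots,d-r$ in turn, we now compute $f_{r+j}$ from $f_0,\dots,f_{r+j-1}$.

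Let $\xi$ be the form that comes with $h_j$, and write $\bar u=(u_2,\dots,u_k)$. To every point $(a,b,b')\in\mathbb F^{k-1}\times\mathbb F^2\times\mathbb F^2$ assign the triple $(z,A,y)$ defined by
$$z=z_0+Ea,\qquad Au=\xi(u)\,Mb+E\bar u,\qquad y=Mb'.\tag{5}$$
Then
$$J_j(z,A,y)=\sum_i\,[\sigma^r\tau^j]\;f_i\big(a+\sigma\bar u,\ \sigma\xi(u)b+\tau b'\big).\tag{6}$$

Expand the $i$-th summand. A term that takes $e$ factors from $\sigma\bar u$ has total degree $i+e$ in $(\sigma,\tau)$, so it contributes only if $i+e=r+j$. There are three cases.

1. If $i>r+j$, the summand is zero.
2. If $i<r+j$, then $e>0$. The summand vanishes when $\bar u=0$, and in particular at $u=e_1$.
3. If $i=r+j$, then $e=0$. The summand equals $K(a,b,b')\,\xi^r$, where
$$K(a,b,b')=[\sigma^r\tau^j]\,f_{r+j}(a,\sigma b+\tau b').$$

Thus in the splitting (3) of the form (6) we have $Y=K(a,b,b')$. The part $X$ is the sum of the summands with $i<r+j$, and we can compute it from the polynomials already known.

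The hypothesis evaluates $h_j(X)$ at all $q^{k+3}$ points $(a,b,b')$. Since $K$ is a polynomial of degree at most $d$, it tries to recover $K$ from this table by Theorem 1. Finally,
$$K(a,b,b)=\binom{r+j}{r}f_{r+j}(a,b),$$
and the binomial coefficient is non-zero because $r+j\le d<p$. This yields $f_{r+j}$. The whole computation is carried out by a Boolean circuit whose size is within the claimed time bound.

*The error.* Let $x$ be uniform as well. Then $(z_0,E,M)$ is uniform. Fix $j$ and a point $(a,b,b')$ with $b$ and $b'$ linearly independent. Then $(z,E,Mb,Mb')$ is uniform. The map $(Mb,E)\mapsto A$ in (5) is a bijection, because $\xi,u_2,\dots,u_k$ are linearly independent. Hence $(z,A,y)$ is uniform, and $h_j$, applied to the true $X$, errs at this point with probability at most $20\eta$.

Call $j$ *bad* if such errors occur at more than $q^{k+3}/8$ points with independent $b,b'$. This event is defined in terms of the true forms, so it does not depend on the outcome of earlier decoding steps. By Markov's inequality it has probability at most $160\eta$.

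Since $q\ge8$, the points with dependent $b,b'$ make up a fraction of at most $1/q+1/q^2\le9/64$. So if $j$ is not bad and the earlier steps were correct, the table for $j$ has an error fraction of at most
$$\frac18+\frac9{64}<\frac38\le\frac12\Big(1-\frac dq\Big),$$
and $K$ is recovered. By induction, the hypothesis outputs $P(x)$ whenever no $j$ is bad.

The error of the hypothesis on a uniform $x$, averaged over $z_0$, $v_0$ and $E$, is therefore at most $160d\eta$. With probability at least $9/10$ it is at most $1600d\eta\le\frac1{8(d+1)}$. In that case Lemma 1 turns it into an exact circuit with probability at least $9/10$. The total failure probability is at most $2d\eta+\frac1{10}+\frac1{10}<\frac13$. □

## 4 Pseudorandom polynomials versus predictability

We can now compare hardness of learning with pseudorandomness. For the average case we add up the outputs of the derivative generator on many independent names. One hard name is then enough to make the sum look random.

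**Theorem 3.** *If some family is not learnable with non-adaptive membership queries in subexponential time, then a weakly pseudorandom polynomial generator exists. If some family is not learnable in this way on average, then a pseudorandom polynomial generator exists.*

*Proof.* Choose a rational $0<\epsilon\le1$ such that the family is not learnable, in the respective sense, in time $2^{s^\epsilon}$. We use the derivative generator over $\mathbb F_s$ with
$$n=d=s,\qquad k=r=\lceil s^{\epsilon/2}\rceil,\qquad m=s^4.$$
For large $s$ these parameters satisfy (1), and $m$ satisfies (4) whenever $\delta\ge2^{-O(k)}$. A circuit for $G^{P_\kappa}$ can be written down in polynomial time from $\kappa$ and the random choices of Definition 4. For a test with such an advantage $\delta$, the algorithm of Theorem 2 runs in time $2^{O(k\log s)}$, which is eventually below $2^{s^\epsilon}$.

For the first statement, let a name of the generator consist of $\kappa$ and these random choices, and let the output be $G^{P_\kappa}$. Suppose that for all large $s$ some test has advantage at least $2^{-ck}$ on every name. Averaging over the random choices shows that (4) holds for every $P_\kappa$. Theorem 2 then learns the family, a contradiction.

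For the second statement, let $L=s^2$ and let the generator output
$$G=G^{P_{\kappa_1}}+\dots+G^{P_{\kappa_L}},$$
with independent names and independent random choices. Suppose that for all large $s$ a test $T$ has average advantage of modulus at least $\delta=2^{-ck}$. Put
$$\Delta(\kappa_1,\dots,\kappa_L)=|\Pr(T(G)=1\mid\kappa_1,\dots,\kappa_L)-\Pr(T(U)=1)|.$$
This function is symmetric, and $\mathrm E\Delta\ge\delta$. Call $\kappa$ *easy* if $\mathrm E\,\Delta(\kappa,\kappa_2,\dots,\kappa_L)\ge\delta/(2L)$.

Suppose that more than a $1/s$ fraction of the names were not easy. The tuples consisting only of easy names would then have probability at most $(1-1/s)^L\le e^{-s}$. For each $i$, the tuples in which $\kappa_i$ is not easy contribute at most $\delta/(2L)$ to $\mathrm E\Delta$. So we would have $\mathrm E\Delta\le e^{-s}+\delta/2<\delta$ for large $s$. Hence at least a $1-1/s$ fraction of the names are easy.

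Let the target name $\kappa$ be easy, and put $\delta'=\delta/(4L)$. The learner chooses $\kappa_2,\dots,\kappa_L$ itself and forms the probabilistic test
$$T'(g)=T\big(g+G^{P_{\kappa_2}}+\dots+G^{P_{\kappa_L}}\big).$$
This test accepts $U$ with the same probability as $T$ does. With probability at least $\delta'$ we have $\Delta(\kappa,\kappa_2,\dots,\kappa_L)\ge\delta'$, and then $T'$ satisfies (4) for $P_\kappa$ with advantage $\delta'$.

The learner repeats this choice $O(1/\delta')$ times and runs the algorithm of Theorem 2 each time. With probability at least $9/10$, one of the resulting circuits is correct. It then applies Lemma 1 to the list. All queries are non-adaptive and the total time is $2^{O(k\log s)}$. So the family is learnable on average in time $2^{s^\epsilon}$, again a contradiction. □

The converse follows the Boolean argument of [9, 15]. The only additional point is that the values of a random form are not independent.

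**Theorem 4.** *A weakly pseudorandom polynomial generator with outputs in $V_{k,k}$ is a family that is not weakly predictable in time $2^{k/3}$. A pseudorandom polynomial generator is not weakly predictable in this time even on average.*

*Proof.* Put $t=2^{k/3}$ and suppose that a predictor exists. The test runs it for at most $t$ steps, answers its queries by evaluating the given form, supplies a uniform challenge, and accepts if the guess is correct. This takes time $2^{O(k)}$. The test accepts $g_\kappa$ with probability at least $1/q+1/t$, for every name or on average, respectively.

Now let the input be $U$, and condition on the coins of the predictor and the answers to its queries. Let $\Lambda$ be the span of the evaluation functionals at the queried points, so that $\dim\Lambda\le t$. If the functional of the challenge lies outside $\Lambda$, then the value of $U$ there is uniform, and the guess is correct with probability $1/q$.

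Only the first $k$ coordinates of the challenge matter. Take $N$ points of $\mathbb F^k$ whose functionals on $V_{k,k}$ are independent, and apply a uniformly random invertible linear map to them. The functionals remain independent, so at most $t$ of them lie in $\Lambda$. Each image point is uniform among the non-zero points. Hence the functional of the challenge lies in $\Lambda$ with probability at most $t/N+q^{-k}$, which is below $1/(2t)$ for large $k$.

The test therefore has advantage at least $1/(2t)$, on every name or on average. This contradicts Definition 3. □

Theorems 3 and 4 together give the arithmetic counterpart of the equivalence in [15], as well as a characterization of pseudorandom polynomials in the standard sense.

**Corollary 1.** *Each of these statements implies the other two.*

1. *A weakly pseudorandom polynomial generator exists.*
2. *Arithmetic circuits are not learnable with non-adaptive membership queries in subexponential time.*
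3. *Arithmetic circuits are not weakly predictable with adaptive membership queries in subexponential time.*

**Corollary 2.** *Each of these statements implies the other two.*

1. *A pseudorandom polynomial generator exists.*
2. *Some family is not learnable on average with non-adaptive membership queries in subexponential time.*
3. *Some family is not weakly predictable on average with adaptive membership queries in subexponential time.*

The reductions treat each $s$ separately. Both corollaries therefore also hold for non-uniform algorithms, and for hardness at almost all $s$ in place of infinitely many. The two theorems also give a speedup like that of [20]. If every polynomial generator is weakly predictable in time $2^{k/3}$, then every family can be learned exactly in subexponential time.

Stronger lower bounds give faster learning algorithms. Following [21], a *natural property against size $S$* for $V_{k,k}$ is a Boolean circuit of size $2^{O(k)}$ that accepts every form of arithmetic circuit size at most $S$ and rejects at least a $2^{-O(k)}$ fraction of all forms.

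**Corollary 3.** *Let $n,k\ge2$, $2\le d<p$ and $q\ge4d$. Suppose we are given a natural property for $V_{k,k}$ against size*
$$C\,d^5(k+\log q)(S_0+nk),$$
*where $C$ is a sufficiently large constant. Then $n$-variate polynomials of degree at most $d$ and circuit size $S_0$ can be learned exactly, with non-adaptive membership queries, in time $(qn)^{O(k)}$.*

*Proof.* If $k>d$, interpolate the target directly. Otherwise apply Theorem 2 with $r=k$ and $m=O(d^2(k+\log q))$. Every output of the derivative generator is a linear combination of $O(md^3)$ affine projections, each of size $O(S_0+nk)$. So the property accepts all outputs, and (4) holds with $\delta=2^{-O(k)}$. □

For example, natural properties against size $2^{k^{\Omega(1)}}$ give quasi-polynomial learning time when $n$, $d$ and $q$ are polynomial in $S_0$. The proof uses only closure under affine projections and linear combinations. Up to the polynomial overhead in size, it applies equally to formulas and to algebraic branching programs.

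We end with the algebraic natural proofs of [6, 11]. A circuit is *constant-free* if it has fan-in two and its only constants are $0$ and $\pm1$. Its *formal degree* is computed by giving every leaf degree one. Say that $\mathsf{VP}$ has *constant-free natural proofs* if for every constant $b$ and all large $k$ there is a non-zero integer polynomial $Q$ in $N$ variables with two properties:

1. $Q$ has a constant-free circuit of size and formal degree $2^{O(k)}$.
2. $Q$ vanishes on the coefficient vector of every complex form of degree $k$ in $k$ variables that has circuit size at most $k^b$.

**Corollary 4.** *If arithmetic circuits are not learnable in subexponential time by non-uniform algorithms, then $\mathsf{VP}$ has no constant-free natural proofs.*

*Proof.* Suppose such proofs exist. Fix a family and $0<\epsilon\le1$. Put $k=\lceil s^{\epsilon/3}\rceil$ and $p=|\mathbb F_s|$, and take $Q$ for a sufficiently large constant $b$.

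The bounds on size and formal degree imply that the coefficients of $Q$ have $2^{O(k)}$ bits. So the largest power $p^e$ dividing all of them has $e\le2^{O(k)}$. The polynomial $Q'=Q/p^e$ is non-zero modulo $p$.

Let $\mathbb K$ be the smallest extension of $\mathbb F_s$ with at least $2\deg Q$ elements. Its degree over $\mathbb F_s$ is $l=O(k)$. Write $\mathbb K=\mathbb Z[\theta]/(p)$, where $\theta\in\mathbb C$ is a root of a monic integer polynomial of degree $l$ that is irreducible modulo $p$. To evaluate $Q'$ over $\mathbb K$, lift the arguments to $\mathbb Z[\theta]$, run the circuit for $Q$ modulo $p^{e+1}$, and divide by $p^e$. So a Boolean circuit $T$ of size $2^{O(k)}$ accepts exactly the zeros of $Q'$ over $\mathbb K$. By the Schwartz-Zippel lemma, it accepts a random form with probability at most $1/2$.

Consider the derivative generator over $\mathbb K$ based on $P_\kappa$, with $n=d=s$, $r=k$ and $m=s^4$. Each output has a circuit of size $s^{O(1)}$. Lift the constants of this circuit to $\mathbb Z[\theta]$ and extract the homogeneous part of degree $k$, which multiplies the size by $O(k^2)$. The result is a complex form of size at most $k^b$ that reduces to the given output modulo $p$. Since $Q'$ vanishes on this form, $T$ accepts the output. Thus Theorem 2 applies over $\mathbb K$ with $\delta=1/2$.

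It remains to answer queries at points of $\mathbb K^s$. Write such a point as $\sum_{i<l}\theta^ix_i$ with $x_i\in\mathbb F_s^s$. Interpolate the $l$-variate polynomial $P_\kappa(\sum_i\omega_ix_i)$ from at most $(s+1)^l$ queries over $\mathbb F_s$, and substitute $\omega_i=\theta^i$.

With $T$ and a description of $\mathbb K$ as advice, the family is therefore learned in time $2^{O(k^2+k\log s)}$. This is at most $2^{s^\epsilon}$ for large $s$, contrary to the hypothesis. □
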